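\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\prime}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cg}[1]{\mathcal{#1}}

\begin{document}

\title{How many two-way tables does the Marginal Likelihood need?\\
A sharp lower bound for separated margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that only the margins of $s$ tables of size $R\times C$ are observed, and that the tables have common row conditional probabilities. With one table, \citet{Plackett77} and \citet{Forcina25} found maxima of the exact multinomial likelihood on the boundary of the parameter space. We ask how many tables are needed to obtain an interior maximum. In the first part we assume that, in each table, partial sums of the row totals differ from partial sums of the column totals by at least a fixed power of $R+C$. We prove that, if $s<\min(R,C)$, every local maximum sets some probability to zero. In the second part, margins without tied partial sums are multiplied by a large integer. For $s<\min(R,C)$ every local maximum then has at least $(R-s)(C-s)+s-1$ zeros, and suitable margins attain this number. For every $s\ge\min(R,C)$, suitable margins give a single local maximum, which is interior and has non-singular observed information.

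\medskip\noindent\textbf{Keywords} Ecological inference $\cdot$ Existence of maximum likelihood estimates $\cdot$ Matrix scaling $\cdot$ Unique information
\end{abstract}

In ecological inference the probability that a voter moves from option $i$ at one election to option $j$ at the next is estimated from the totals recorded in a number of local units. The transition probabilities are assumed to be common to these units. This is most credible for a small group of similar units, so it matters how small the group can be.

One unit is too few. \citet{Plackett77} showed that the likelihood based on the margins of a $2\times2$ table has a saddle point at independence. For an $R\times C$ table, \citet{Forcina25} described local maxima which are reached only as log-odds ratios diverge. He then proposed to maximize the exact likelihood of $s$ tables, and gave two indications of when this can succeed. He remarked that the single-table pathology requires totals which are proportional across units, which suggests that two different units remove it. He also obtained $s\ge R(C-1)$ as a necessary condition for identifiability, from the rank of the empirical information matrix. By comparison, the regression method of \citet{Goodman53} needs $s\ge R$.

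We show that, for separated margins, the least number of tables compatible with an interior maximum is $\min(R,C)$. Separation means that in each table the partial sums of the two margins differ by at least a constant, polynomial in $R+C$, which depends neither on $s$ nor on the sizes of the units. With fewer tables, every local maximum of the exact likelihood declares some transition impossible, however different the units may be. When margins without tied partial sums are multiplied by a large integer, we also find the least possible number of such transitions.

The closest earlier result comes from information theory. The leading term of the log-likelihood for large units turns out to be equivalent to the program by which \citet{BROJA14} define unique information. \citet[Theorem 3.6]{RSJ21} proved, in our notation, that if $s<\min(R,C)$ an optimizer of that program with full support is not unique. Their proof exhibits a direction of rank one along which the objective is flat, and we use the same kind of direction. Flatness of the leading term does not decide whether the likelihood has an interior maximum. Our main step is to show that the exact log-likelihood has strictly positive curvature in these directions.

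That step rests on a Gaussian approximation of a Fourier integral, in the manner of \citet{BH10}. The determinant which arises is known from \citet{McCullagh14} and \citet{DLP26}; the latter authors work with bounded log-odds ratios. Here we need two derivatives of the approximation, uniformly up to the boundary of the parameter space, so we prove it in full.

Section 1 contains the lower bound on the number of tables. Section 2 counts the zeros for large units and constructs the margins which attain both bounds. Section 3 discusses what remains open, and the Gaussian approximation is proved in the Appendix.

\section{The marginal likelihood of a few tables}

\subsection{Notation and preliminary results}

Let $R,C\ge2$. Unit $h=1,\dots,s$ has vectors $\bm r_h$ and $\bm c_h$ of positive integer row and column totals, each with sum $n_h$. Let $\cg T_h$ be the polytope of non-negative real tables with these margins and $\cg N_h$ the set of its integer points, which includes its vertices. Put $\bm r_0=\sum_h\bm r_h$, $\cg T_0=\cg T_1+\dots+\cg T_s$ and
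$$
Z_h(\bm W)=\sum_{\bm N\in\cg N_h}\prod_{i,j}\frac{w_{ij}^{n_{ij}}}{n_{ij}!}.
$$
When the rows of the tables are independent multinomials with probabilities $\bm P=(p_{j\mid i})$, the marginal log-likelihood is, up to a constant,
$$
L(\bm P)=\sum_{h=1}^s\log Z_h(\bm P).
$$
We let $\bm P$ range over all row stochastic matrices, and call it \emph{interior} if its entries are positive, that is, if all logits and log-odds ratios are finite. Local maxima are not required to be strict. The \emph{support} of a matrix is the set of its non-zero cells, viewed also as a bipartite graph on the rows and columns. We write $\partial_{\bm X}$ for the derivative in the direction $\bm X$, and $\langle\bm X,\bm W\rangle=\sum x_{ij}w_{ij}$.

It is convenient to remove the constraint on the row sums. For non-negative $\bm W$ let
$$
\ell(\bm W)=\sum_{h=1}^s\log Z_h(\bm W)-\sum_{i,j}w_{ij}.
$$
This is finite on the convex set $\cg D$ of those $\bm W$ whose support contains, for every $h$, the support of some element of $\cg T_h$. In particular $\cg T_0\subset\cg D$.

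\begin{lemma}\label{Poisson}
The local maxima of $\ell$ are the matrices $\diag(\bm r_0)\bm P$ with $\bm P$ a local maximum of $L$. They all belong to $\cg T_0$.
\end{lemma}
\begin{proof}
Both functions are finite on positive matrices, hence at their local maxima. Since $Z_h$ is homogeneous of degree $r_{hi}$ in row $i$,
$$
\ell(\diag(\bm m)\bm P)=L(\bm P)+\sum_i(r_{0i}\log m_i-m_i).
$$
The last sum is strictly concave with maximum at $\bm m=\bm r_0$, which proves the first statement. At a local maximum $w_{ij}\,\partial\ell/\partial w_{ij}=0$ in every cell. This says that $\bm W=\sum_h\bm M_h$, where $\bm M_h\in\cg T_h$ is the average of the tables in $\cg N_h$ weighted by the terms of $Z_h(\bm W)$.
\end{proof}

Unlike $L$, the function $\ell$ treats rows and columns alike: exchanging the two elections merely transposes its argument.

\subsection{Separated margins and fitted tables}

A \emph{cut} is a pair $(I,J)$, formed by a set of rows and a set of columns, which are not both empty and not both complete. Its \emph{mass} in a table is the sum of the entries in $I\times J^c$ and $I^c\times J$.

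\begin{definition}
The \textbf{separation} of unit $h$ is
$$
\Delta_h=\min_{(I,J)}\Big|\sum_{i\in I}r_{hi}-\sum_{j\in J}c_{hj}\Big|,
$$
the minimum being taken over all cuts.
\end{definition}

In any table of $\cg T_h$, the difference above equals the sum over $I\times J^c$ minus the sum over $I^c\times J$. Thus every cut has mass at least $\Delta_h$, and the support is connected if $\Delta_h>0$.

Let $d=R+C-1$ and write $\bm z=(\bm u,\bm v)\in\mathbb R^d$, with one coordinate $u_i$ for each row, one coordinate $v_j$ for each column, and $v_C=0$. Put $\theta_{ij}=u_i-v_j$. For any $R\times C$ matrix $\bm Q$, define the symmetric matrix $\bm D(\bm Q)$ by
$$
\bm z\tr\bm D(\bm Q)\bm z=\sum_{i,j}q_{ij}\theta_{ij}^2 .
$$
It is positive definite when $\bm Q$ is non-negative with connected support. Finally, let
$$
F_h(\bm W,\bm z)=\sum_{i,j}w_{ij}e^{\theta_{ij}}-\bm r_h\tr\bm u+\bm c_h\tr\bm v .
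$$
The next lemma is a form of the classical theorem on matrix scaling \citep{Sinkhorn67}.

\begin{lemma}\label{Scale}
If $\Delta_h>0$ and $\bm W\in\cg D$, then $F_h(\bm W,\cdot)$ has a unique minimizer $\bm z_h(\bm W)$. At this point the table $\bm Q_h(\bm W)=(w_{ij}e^{\theta_{ij}})$ belongs to $\cg T_h$. Both maps extend analytically to a neighbourhood of $\bm W$ in $\mathbb R^{R\times C}$, with $\bm Q_h$ keeping the same margins.
\end{lemma}
\begin{proof}
Take a table in $\cg T_h$ whose support lies within that of $\bm W$. This support is connected, so each further positive cell of $\bm W$ closes a cycle with it. Adding and subtracting small amounts around these cycles gives $\bm Q^\circ\in\cg T_h$ with the same support as $\bm W$. Then $F_h=\sum(w_{ij}e^{\theta_{ij}}-q^\circ_{ij}\theta_{ij})$, which is strictly convex in $\bm z$ and tends to infinity with $|\bm z|$. Its gradient vanishes exactly when $(w_{ij}e^{\theta_{ij}})$ has margins $\bm r_h,\bm c_h$. The Hessian there is $\bm D(\bm Q_h(\bm W))$, so the implicit function theorem applies.
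\end{proof}

We call $\bm Q_h(\bm W)$ the \emph{fitted table} of unit $h$. It equals $\diag(\bm a_h)\bm W\diag(\bm b_h)$, where $\bm a_h=(e^{u_i})$ and $\bm b_h=(e^{-v_j})$ are computed at $\bm z_h(\bm W)$. Let $\bm A$ and $\bm B$ be the $R\times s$ and $C\times s$ matrices with columns $\bm a_h$ and $\bm b_h$.

\begin{definition}
An $R\times C$ matrix $\bm X$ is \textbf{neutral} at $\bm W$ if $\bm A\tr\bm X=\bm0$ and $\bm X\bm B=\bm0$. Equivalently, each $\bm X_h=\diag(\bm a_h)\bm X\diag(\bm b_h)$ has zero row and column sums.
\end{definition}

\subsection{Main results}

A neutral direction moves all the fitted tables without changing their margins. The following lemma, proved in Appendix A, describes the effect on the likelihood of one unit.

\begin{lemma}\label{Curv}
There are absolute constants $\gamma,\gamma_1>0$ with the following property. Let $\bm Q$ be a non-negative table with integer margins and total $n$, in which every cut has mass at least $\Delta>0$, and let $Z$ be the polynomial defined by these margins. Let $\bm X\ne\bm0$ have zero row and column sums. Put $f_0=\bm u\tr\bm X\bm v$ and $\varsigma^2=\Var f_0$, where $\bm z\sim N(\bm0,\bm D(\bm Q)^{-1})$, and let
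$$
\eta=\Delta^{-1/2}\ \text{ if }\rank\bm X=1,\qquad \eta=\sqrt n/\Delta\ \text{ otherwise}.
$$
If $\eta\le(R+C)^{-\gamma/2}$, then for $k=0,1,2$
\begin{equation}\label{Approx}
\Big|e^{-n}(2\pi)^{d/2}\det\bm D(\bm Q)^{1/2}\,\partial_{\bm X}^kZ(\bm Q)-\Ex f_0^k\Big|\le(R+C)^{\gamma_1}\eta\,\varsigma^k ,
\end{equation}
and $\partial_{\bm X}^2\log Z(\bm Q)\ge\varsigma^2/2>0$.
\end{lemma}

\begin{theorem}\label{Main}
Let $K=(R+C)^\gamma$ and let $\bm P$ be any local maximum of $L$.
\begin{description}
\item[(i)] If $\Delta_h\ge K$ for all $h$, every $(s+1)\times(s+1)$ sub-table of $\bm P$ contains a zero. In particular, if $s<\min(R,C)$, the likelihood has no interior local maximum.
\item[(ii)] If $\Delta_h\ge K\sqrt{n_h}$ for all $h$, every $R_1\times C_1$ sub-table of $\bm P$ with $R_1,C_1>s$ contains at least $(R_1-s)(C_1-s)$ zeros.
\end{description}
\end{theorem}
\begin{proof}
By Lemma \ref{Poisson}, $\bm W=\diag(\bm r_0)\bm P$ is a local maximum of $\ell$. In each case we suppose that the conclusion fails, and find a neutral $\bm X\neq\bm 0$ whose support lies within that of $\bm W$.

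For (i), take a positive $(s+1)\times(s+1)$ sub-table. There are non-zero vectors $\bm x$ and $\bm y$, supported on its rows and its columns respectively, with $\bm A\tr\bm x=\bm0$ and $\bm B\tr\bm y=\bm0$. Put $\bm X=\bm x\bm y\tr$; then every $\bm X_h$ has rank one. For (ii), the neutral matrices supported on the sub-table form a space of dimension at least $(R_1-s)(C_1-s)$. If the sub-table has fewer zeros than this, a non-zero element of the space vanishes on all of them.

Rescaling the rows and columns of its argument multiplies $Z_h$ by a constant. Hence $Z_h(\bm W+\tau\bm X)$ is proportional to $Z_h(\bm Q_h+\tau\bm X_h)$ as a function of $\tau$, where $\bm Q_h=\bm Q_h(\bm W)$. The remaining term of $\ell$ is linear, so
$$
\partial_{\bm X}^2\ell(\bm W)=\sum_{h=1}^s\partial_{\bm X_h}^2\log Z_h(\bm Q_h).
$$
In both cases Lemma \ref{Curv} applies to every term, with $\eta\le K^{-1/2}$, and the sum is positive. Since $\bm W+\tau\bm X$ is non-negative for small $\tau$ of either sign, $\bm W$ is not a local maximum.
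\end{proof}

Data generated by the model are separated with high probability when the units are large.

\begin{corollary}\label{Prob}
Let $s<\min(R,C)$, let all row totals be at least $K$, and let the column totals be generated by the model with an interior matrix $\bm\Pi$. The probability that $L$ has an interior local maximum is $O(\sum_hn_h^{-1/2})$, with a constant depending only on $R$, $C$ and $\bm\Pi$.
\end{corollary}
\begin{proof}
If $J$ is empty or complete, the absolute difference in Definition 1 is a non-empty sum of row totals, hence at least $K$. Otherwise $\sum_{j\in J}c_{hj}$ is a sum of $n_h$ independent Bernoulli variables with probabilities bounded away from 0 and 1, so it takes any given value with probability $O(n_h^{-1/2})$. A union bound gives $\Pr(\Delta_h<K)=O(n_h^{-1/2})$. When $\Delta_h\ge K$ for all $h$, the column totals are positive and Theorem \ref{Main}(i) applies.
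\end{proof}

\begin{remark}\label{NoSep}
For positive $\bm W$, Lemma \ref{Scale} needs no separation, because we may take $\bm Q^\circ=\bm r_h\bm c_h\tr/n_h$. The proof of Theorem \ref{Main}(i) then uses only the cuts of the fitted tables. So, for arbitrary positive margins and $s<\min(R,C)$, an interior local maximum would have to fit to some unit a table having a cut of mass less than $K$, however large that unit is.
\end{remark}

\section{The marginal likelihood for large local units}

\subsection{The limiting problem}

Throughout this section we fix margins with $\Delta_h>0$ for all $h$ and multiply them by an integer $t\to\infty$. The resulting functions are denoted by $Z_{h,t}$, $L_t$ and $\ell_t$, while $\cg T_h$, $F_h$, $\bm z_h$ and $\bm Q_h$ refer to the original margins. The separations become $t\Delta_h$, so both hypotheses of Theorem \ref{Main} hold for large $t$. On $\cg D$ define
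$$
H(\bm W)=\sum_hF_h(\bm W,\bm z_h(\bm W))-\sum_{i,j}w_{ij},\qquad
g(\bm W)=-\frac12\sum_h\log\det\bm D(\bm Q_h(\bm W)).
$$
Being a minimum of affine functions, $H$ is concave. Implicit differentiation gives
\begin{equation}\label{Der}
\nabla H=\bm A\bm B\tr-\bm1\bm1\tr,\qquad
\partial_{\bm X}^2H=-\sum_h\bm m_h\tr\bm D(\bm Q_h)^{-1}\bm m_h ,
\end{equation}
where $\bm m_h$ lists the row sums of $\bm X_h=\diag(\bm a_h)\bm X\diag(\bm b_h)$ and the negatives of its first $C-1$ column sums. Thus $\partial_{\bm X}^2H=0$ exactly when $\bm X$ is neutral.

\begin{lemma}\label{Expand}
Up to a constant depending on $t$, $\ell_t(t\bm W)=tH(\bm W)+g_t(\bm W)$ on $\cg D$, where $g_t$ and its first two derivatives converge to those of $g$ uniformly on $\cg T_0$.
\end{lemma}
\begin{proof}
Rescaling rows and columns gives
$$
\log Z_{h,t}(t\bm W)=tF_h(\bm W,\bm z_h(\bm W))+\log\big[e^{-tn_h}Z_{h,t}(t\bm Q_h(\bm W))\big].
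$$
Apply (\ref{Approx}) to $t\bm Q$ and $t\bm X$, where $\bm Q\in\cg T_h$ and $\bm X$ has zero margins and unit norm. Here $\eta=O(t^{-1/2})$, the law of $f_0$ does not depend on $t$, and $\varsigma$ is bounded by compactness. Since $\bm z\tr\bm D(\bm X)\bm z=-2\bm u\tr\bm X\bm v$, differentiation of the Gaussian integral shows that
$$
\Ex f_0^k=\det\bm D(\bm Q)^{1/2}\,\partial_{\bm X}^k\big[\det\bm D(\bm Q)^{-1/2}\big].
$$
Therefore $(2\pi t)^{d/2}e^{-tn_h}Z_{h,t}(t\bm Q)$ converges to $\det\bm D(\bm Q)^{-1/2}$ uniformly on $\cg T_h$, together with its first two derivatives in the directions which preserve the margins. The limit is bounded away from zero. It remains to take logarithms and compose with $\bm Q_h(\cdot)$.
\end{proof}

Call $\bm W^*\in\cg D$ \emph{stationary} if the matrix $\bm S=\bm1\bm1\tr-\bm A\bm B\tr$, computed at $\bm W^*$, is non-negative and vanishes on the support of $\bm W^*$.

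\begin{lemma}\label{Stat}
Let $\bm W^*$ be stationary and $\bm z_h^*=\bm z_h(\bm W^*)$. For every $\bm W\in\cg D$,
\begin{equation}\label{Gap}
H(\bm W^*)-H(\bm W)=\langle\bm S,\bm W\rangle+\sum_h\big[F_h(\bm W,\bm z_h^*)-F_h(\bm W,\bm z_h(\bm W))\big].
\end{equation}
Hence $\bm W^*$ maximizes $H$, and if $\bm W$ is also stationary, $\bm W-\bm W^*$ is neutral at $\bm W^*$.
\end{lemma}
\begin{proof}
The expression $\sum_hF_h(\bm W,\bm z_h^*)-\sum w_{ij}+\langle\bm S,\bm W\rangle$ does not depend on $\bm W$, and at $\bm W^*$ it equals $H(\bm W^*)$. This is (\ref{Gap}), in which all terms on the right are non-negative. If $\bm W$ is also stationary they all vanish, so $\bm z_h(\bm W)=\bm z_h^*$ for every $h$. Then $\diag(\bm a_h)(\bm W-\bm W^*)\diag(\bm b_h)$ is a difference of two elements of $\cg T_h$.
\end{proof}

By Lemma \ref{Poisson}, the local maxima of $\ell_t$ have the form $t\bm W_t$ with $\bm W_t$ in the compact set $\cg T_0$. Any sequence of them with $t\to\infty$ therefore has a subsequence to which the next lemma applies.

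\begin{lemma}\label{Limit}
Let $t\bm W_t$ be local maxima of $\ell_t$ with a common support $E$, and let $\bm W_t\to\bm W^*$ as $t\to\infty$. Then $\bm W^*$ is stationary, $\bm S$ vanishes on $E$, and no non-zero matrix supported on $E$ is neutral at $\bm W^*$.
\end{lemma}
\begin{proof}
The matrix $t\nabla H(\bm W_t)+\nabla g_t(\bm W_t)$ is non-positive and vanishes on $E$. Dividing by $t$ and passing to the limit, we find that $\bm S$ is non-negative and vanishes on $E$. As $E$ contains the support of $\bm W^*$, this point is stationary.

Since $H$ is concave and $\bm W^*-\bm W_t$ is supported on $E$,
$$
H(\bm W^*)-H(\bm W_t)\le\langle\nabla H(\bm W_t),\bm W^*-\bm W_t\rangle
=-\frac1t\langle\nabla g_t(\bm W_t),\bm W^*-\bm W_t\rangle=o(1/t).
$$
Now $\bm z_h(\bm W_t)\to\bm z_h^*$, and the Hessian of $F_h$ in $\bm z$ is positive definite near $(\bm W^*,\bm z_h^*)$. By (\ref{Gap}), the left-hand side is therefore at least a positive constant times $\sum_h|\bm z_h(\bm W_t)-\bm z_h^*|^2$. It follows that $\bm z_h(\bm W_t)-\bm z_h^*=o(t^{-1/2})$.

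Suppose that $\bm X\ne\bm0$ is supported on $E$ and neutral at $\bm W^*$. The vectors $\bm m_h$ in (\ref{Der}) vanish at $\bm W^*$, so they are $o(t^{-1/2})$ at $\bm W_t$, and $t\,\partial_{\bm X}^2H(\bm W_t)\to0$. For small $\tau$, neutrality gives $\bm z_h(\bm W^*+\tau\bm X)=\bm z_h^*$, so the fitted tables along this line are $\bm Q_h(\bm W^*)+\tau\bm X_h$. By Lemma \ref{Expand},
$$
\partial_{\bm X}^2(tH+g_t)(\bm W_t)\longrightarrow\partial_{\bm X}^2g(\bm W^*)
=\frac12\sum_h\operatorname{trace}\Big\{\big[\bm D(\bm Q_h(\bm W^*))^{-1}\bm D(\bm X_h)\big]^2\Big\}.
$$
The limit is positive because $\bm D(\bm X_h)$ is symmetric and non-zero. This contradicts local maximality for large $t$.
\end{proof}

\subsection{The number of zeros}

For $s<\min(R,C)$ put
$$
\zeta=(R-s)(C-s)+s-1 .
$$
The first term is the dimension count of Theorem \ref{Main}(ii). The other $s-1$ zeros are forced by stationarity, as the following lemma shows.

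\begin{lemma}\label{Count}
Let $s<\min(R,C)$, let $\bm A$ and $\bm B$ be real matrices of sizes $R\times s$ and $C\times s$, and let $\bm S=\bm1\bm1\tr-\bm A\bm B\tr$ vanish on a set of cells $E$. If no non-zero $\bm X$ supported on $E$ satisfies $\bm A\tr\bm X=\bm0$ and $\bm X\bm B=\bm0$, then $|E^c|\ge\zeta$.
\end{lemma}
\begin{proof}
Let $\alpha,\beta\le s$ be the ranks of $\bm A$ and $\bm B$, let $k$ be the number of non-zero rows of $\bm S$, and put
$$
\cg X=\{\bm X:\ \bm A\tr\bm X=\bm0,\ \bm X\bm B=\bm0,\ \bm X\bm1=\bm0\}.
$$
For $\bm X\in\cg X$ we have $\bm X\bm S\tr=\bm0$, and in particular $\sum_jx_{ij}S_{ij}=0$ for every $i$. These equations involve only cells in $E^c$, and $k$ of them are independent because different rows involve different cells. Restriction to $E^c$ is injective on $\cg X$, so $|E^c|\ge\dim\cg X+k$.

If $\bm1$ is not in the column space of $\bm B$, no row of $\bm S$ is zero, and
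$$
|E^c|\ge(R-\alpha)(C-\beta-1)+R\ge(R-s)(C-s-1)+R=\zeta+1 .
$$
Otherwise $\dim\cg X=(R-\alpha)(C-\beta)$, and Sylvester's inequality gives $k\ge\rank\bm S\ge\rank(\bm A\bm B\tr)-1\ge\alpha+\beta-s-1$. Adding the two,
$$
|E^c|\ge(R-\alpha-1)(C-\beta-1)+R+C-s-2 .
$$
The right-hand side is smallest at $\alpha=\beta=s$, where it equals $\zeta$.
\end{proof}

\begin{theorem}\label{Zeros}
Let $1\le s<\min(R,C)$.
\begin{description}
\item[(i)] For any margins with all $\Delta_h>0$, and all sufficiently large $t$, every local maximum of $L_t$ has at least $\zeta$ entries equal to zero.
\item[(ii)] There are margins with all $\Delta_h>0$ such that, for all sufficiently large $t$, every local maximum of $L_t$ has exactly $\zeta$ entries equal to zero.
\end{description}
\end{theorem}
\begin{proof}
If (i) failed for infinitely many $t$, a subsequence of the offending maxima would contradict Lemmas \ref{Limit} and \ref{Count}.

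For (ii) we choose the scaling factors first and the margins afterwards. The $s\times s$ matrix $\bm G=\bm1\bm1\tr-\frac12\diag(1,\dots,1,0)$ has positive entries. It is invertible, as is seen by subtracting its last row from the others. For a small rational $\epsilon>0$, the matrices $\bm A_0=\bm I+\epsilon\bm1\bm1\tr$ and $\bm B_0=(\bm A_0^{-1}\bm G)\tr$ are positive and invertible. Extend them to $\bm A$ and $\bm B$, with $R$ and $C$ rows, by repeating their last rows. Then $\bm S=\bm1\bm1\tr-\bm A\bm B\tr$ equals $1/2$ in the cells $(k,k)$ with $k<s$, and vanishes on the set $E^\circ$ of all other cells. This set is connected, since it contains the last row and the last column.

Take $\bm W^\circ$ non-negative and rational, with support $E^\circ$. Let $\bm r_h,\bm c_h$ be the margins of $\diag(\bm a_h)\bm W^\circ\diag(\bm b_h)$, where $\bm a_h,\bm b_h$ are the columns of $\bm A,\bm B$. We require that
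\begin{itemize}
\item[(a)] $\Delta_h>0$ for all $h$;
\item[(b)] no $\bm X$ with $\bm A\tr\bm X=\bm0$ and $\bm X\bm B=\bm0$ agrees with $\bm W^\circ$ on more than $(R-s)(C-s)$ cells of $E^\circ$.
\end{itemize}
Each condition excludes finitely many proper linear subspaces of $\mathbb R^{E^\circ}$. For (a) this is because $E^\circ$ is connected, and for (b) because the matrices $\bm X$ form a space of dimension $(R-s)(C-s)$. So $\bm W^\circ$ exists, and after multiplying it by an integer the margins are integers.

By uniqueness in Lemma \ref{Scale}, $\bm a_h$ and $\bm b_h$ are the scaling factors at $\bm W^\circ$, up to reciprocal constants which affect neither $\bm S$ nor neutrality. Thus $\bm W^\circ$ is stationary. Let $\bm W^*$ be any limit as in Lemma \ref{Limit}. By Lemma \ref{Stat}, $\bm W^\circ-\bm W^*$ is neutral at $\bm W^\circ$. By (b), $\bm W^*$ has at most $(R-s)(C-s)$ zeros in $E^\circ$, hence at most $\zeta$ in all. Matrices close to $\bm W^*$ have no more zeros than $\bm W^*$, so for large $t$ every local maximum has at most $\zeta$ zeros. Part (i) completes the proof.
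\end{proof}

For $s=1$ we have $\zeta=(R-1)(C-1)$, which is the number of zeros in an extreme table of \citet{Forcina25} when there are no ties. With $R=C=10$ and five large units, at least 29 of the 100 transitions are estimated to be impossible.

\subsection{Interior maxima}

We now show that the bound $\min(R,C)$ in Theorem \ref{Main}(i) cannot be raised.

\begin{theorem}\label{Interior}
Let all $\Delta_h>0$ and suppose that one of the following holds:
\begin{description}
\item[(i)] the $\bm r_h$ span $\mathbb R^R$, and $\bm c_h=\bm\Pi\tr\bm r_h$ for all $h$, with $\bm\Pi$ a positive row stochastic $R\times C$ matrix;
\item[(ii)] the $\bm c_h$ span $\mathbb R^C$, and $\bm r_h=\bm\Pi\tr\bm c_h$ for all $h$, with $\bm\Pi$ a positive row stochastic $C\times R$ matrix.
\end{description}
Then, for all sufficiently large $t$, $L_t$ has exactly one local maximum. It is interior, its observed information is positive definite, and in case (i) it converges to $\bm\Pi$. Such margins exist for every $s\ge\min(R,C)$.
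\end{theorem}
\begin{proof}
In case (i) put $\bm W^\circ=\diag(\bm r_0)\bm\Pi$. Its fitted tables are $\diag(\bm r_h)\bm\Pi$, with $a_{hi}=r_{hi}/r_{0i}$ and $\bm b_h=\bm1$. Hence $\bm S=\bm0$ and $\bm W^\circ$ is stationary. Since $\bm A$ has rank $R$, only the zero matrix is neutral at $\bm W^\circ$. By Lemmas \ref{Stat} and \ref{Limit}, $\bm W_t\to\bm W^\circ$ for any choice of local maxima $t\bm W_t$.

By (\ref{Der}), the Hessian of $H$ at $\bm W^\circ$ is negative definite. By Lemma \ref{Expand}, for large $t$ the same is true of $tH+g_t$ throughout a fixed convex neighbourhood of $\bm W^\circ$ in $\cg T_0$. This neighbourhood can contain only one local maximum, and a global maximum exists by compactness. Lemma \ref{Poisson} transfers these conclusions to $L_t$, which is, up to a constant, the restriction of $\ell_t$ to the matrices $\diag(t\bm r_0)\bm P$. Case (ii) follows by transposing the argument of $\ell_t$.

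For existence we may assume by symmetry that $s\ge R$. Take positive integer vectors $\bm r_h$ which span $\mathbb R^R$. The conditions $\Delta_h>0$ exclude finitely many hyperplanes in the space of row stochastic matrices. Choose a positive rational $\bm\Pi$ outside them, and multiply the $\bm r_h$ by a common denominator of its entries.
\end{proof}

\begin{example}
Table \ref{Tab1} shows the matrix $\bm\Pi$ used in the simulation of \citet{Forcina25}, and three units whose column totals equal their expectations. Consider the first two units alone. Their totals are not proportional and $\bm\Pi$ fits them perfectly. Yet, for large $t$, every local maximum of $L_t$ has at least $\zeta=2$ zeros, although no entry of $\bm\Pi$ is below $0.21$. When the third unit is added, the row totals span $\mathbb R^3$. For large $t$ there is then a single local maximum, which tends to $\bm\Pi$. Here $R(C-1)=6$.
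\end{example}

\begin{table}[h]
\centering
\caption{A transition matrix and three units which it fits exactly}\label{Tab1}
\medskip
\begin{tabular}{ccc|c|ccc|ccc|r}\hline
\multicolumn{3}{c|}{$\bm\Pi$}&$h$&\multicolumn{3}{c|}{$\bm r_h$}&\multicolumn{3}{c|}{$\bm c_h$}&$\Delta_h$\\\hline
0.49&0.28&0.23&1&500&300&200&377&348&275&25\\
0.30&0.48&0.22&2&200&300&500&293&360&347&7\\
0.21&0.32&0.47&3&200&500&300&311&392&297&3\\\hline
\end{tabular}
\end{table}

\section{Discussion}

Theorem \ref{Main} concerns the likelihood itself, so no better algorithm can avoid it. With separated margins and $s<\min(R,C)$, if Fisher scoring stops at finite log-odds ratios, it has not found even a local maximum. In the other direction, Theorem \ref{Interior} shows that the condition $s\ge R(C-1)$ is needed to invert the empirical information matrix, but not for a unique and regular maximum.

The link with unique information explains where the zeros come from. By the usual duality of matrix scaling, $F_h(\bm W,\bm z_h(\bm W))$ is the maximum of $n_h-\sum q_{ij}\log(q_{ij}/w_{ij})$ over $\bm Q\in\cg T_h$. For given tables $\bm Q_h$, the best $\bm W$ is their sum. Maximizing $H$ thus amounts to maximizing the conditional entropy of a voter's unit given both votes, with the unit-by-vote margins fixed. This is the program of \citet{BROJA14}. When it has many solutions, the choice among them is left to the term $g$, which is strictly convex along neutral directions. The likelihood prefers solutions under which the margins have small generalized variance, and these lie on the boundary. Estimated zeros obtained from a few units should therefore not be read as evidence that the transitions do not occur.

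Some questions remain open. We have not tried to make $\gamma$ small, and the values of $t$ required in Section 2 depend on the margins and are not explicit. We do not know whether the separation can be dropped from the bound $s\ge\min(R,C)$; Remark \ref{NoSep} describes what a counterexample would look like. Nor do we know whether the additional $s-1$ zeros of Theorem \ref{Zeros} already occur under the hypothesis of Theorem \ref{Main}(ii).

\section*{Appendix A: proof of Lemma \ref{Curv}}

We write $a\lesssim b$ when $a\le(R+C)^{p}\,b$ for an absolute constant $p$ which does not depend on $\gamma$. Put
$$
\rho=\bm z\tr\bm D(\bm Q)\bm z,\qquad\kappa=RCd,\qquad\varepsilon^2=\kappa/\Delta .
$$
Since $\Delta\le n$, we have $\eta\ge\Delta^{-1/2}$ in both cases. Hence $\varepsilon\lesssim\eta\le1$ and $\Delta\ge(R+C)^\gamma$, so that $\varepsilon\le1$ if $\gamma\ge3$. The quadratic form $f_0$ is not zero, and we may scale $\bm X$ so that $\varsigma=1$. In the standard normal coordinates $\bm D(\bm Q)^{1/2}\bm z$, the squared eigenvalues of $f_0$ sum to $1/2$. Therefore $|f_0|\le\rho$.

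\subsection*{A spanning tree}

Let $T$ be a spanning tree of maximum weight in the complete bipartite graph with weights $q_{ij}$, and put $\rho_T=\sum_{T}q_{ij}\theta_{ij}^2$. Each edge of $T$ is a heaviest edge across the cut which its removal creates, so its weight is at least $\Delta/(RC)$. Each edge on the path in $T$ from row $i$ to column $j$ has weight at least $q_{ij}$. Moreover $u_i$, $v_j$ and $\theta_{ij}$ are signed sums of the values of $\theta$ along paths in $T$, which have at most $d$ edges. The Cauchy--Schwarz inequality gives $q_{ij}\theta_{ij}^2\le d\rho_T$ and
\begin{equation}\label{Tree}
\rho\le\kappa\rho_T,\qquad|u_i|,\ |v_j|,\ |\theta_{ij}|\le\varepsilon\sqrt\rho .
\end{equation}

The map from $\bm z$ to the values of $\theta$ on $T$ has integer coefficients, and so does its inverse. Thus $\Omega=\{\bm z:|\theta_{ij}|\le\pi\text{ on }T\}$ is a fundamental domain for $(2\pi\mathbb Z)^d$. Now $Z(\bm W)$ is the Fourier coefficient of $\exp(\sum w_{ij}e^{\im\theta_{ij}})$ which corresponds to the given margins. As these are the margins of $\bm Q$,
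\begin{equation}\label{Fourier}
\partial_{\bm X}^kZ(\bm Q)=\frac{e^n}{(2\pi)^d}\int_\Omega f^ke^{\Phi}\,d\bm z,
\end{equation}
where
$$
f=\sum_{i,j}x_{ij}e^{\im\theta_{ij}},\qquad\Phi=\sum_{i,j}q_{ij}\psi(\theta_{ij}),\qquad\psi(w)=e^{\im w}-1-\im w .
$$
Put $\omega=2/(\pi^2\kappa)$. From (\ref{Tree}), and the bound $1-\cos w\ge2w^2/\pi^2$ on $[-\pi,\pi]$,
\begin{equation}\label{Phi}
|\Phi+\rho/2|\le\varepsilon\rho^{3/2}/6,\qquad\operatorname{Re}\Phi\le-\omega\rho\ \text{ on }\Omega .
\end{equation}

\subsection*{Comparison of $f$ with $f_0$}

For vectors $\bm x$ and $\bm y$ indexed by the rows and by the columns, let $\sigma(\bm x)^2=\Var(\bm x\tr\bm u)$ and $\sigma(\bm y)^2=\Var(\bm y\tr\bm v)$. Then $\sigma(\bm x)$ is the maximum of $\bm x\tr\bm u$ subject to $\rho\le1$, and similarly for $\bm y$. If $\bm x$ sums to zero, it follows that for any complex numbers $\xi_i$ and $\chi_j$
$$
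\Big|\sum_ix_i\xi_i\Big|^2\le\sigma(\bm x)^2\sum_{i,j}q_{ij}|\xi_i-\chi_j|^2 .
$$
Indeed, subtracting $\chi_C$ from all these numbers changes neither side, and real and imaginary parts can then be treated separately. Take $\xi_i=\psi(u_i)$ and $\chi_j=\psi(v_j)$. The derivative of $\psi$ at $w$ has modulus at most $|w|$, so (\ref{Tree}) gives $|\xi_i-\chi_j|\le\varepsilon\sqrt\rho\,|\theta_{ij}|$. Together with the same argument for a vector $\bm y$ which sums to zero, this yields
$$
\Big|\sum_ix_ie^{\im u_i}-\im\,\bm x\tr\bm u\Big|\le\sigma(\bm x)\varepsilon\rho,\qquad
\Big|\sum_jy_je^{-\im v_j}+\im\,\bm y\tr\bm v\Big|\le\sigma(\bm y)\varepsilon\rho .
$$
Write $\bm X=\sum_l\bm x_l\bm y_l\tr$, where the $\bm x_l$ form a basis of the column space of $\bm X$ which is orthonormal for $\sigma$. All the $\bm x_l$ and $\bm y_l$ sum to zero. With $\nu=\sum_l\sigma(\bm y_l)$, multiplication of the two approximations gives
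\begin{equation}\label{ff0}
|f-f_0|\le\nu\,(2\varepsilon\rho^{3/2}+\varepsilon^2\rho^2).
\end{equation}

We claim that $\nu\varepsilon\lesssim\eta$. If $\bm X$ has rank one, $f_0$ is a product of two centred jointly normal variables. Its variance is at least the product of their variances, so $\nu\le1$ and the claim holds.

In general, let $r_i$ be the row totals of $\bm Q$. Given $\bm v$, the $u_i$ are independent with variances $1/r_i$. By (\ref{Tree}), every vector $\bm x$ satisfies $\sigma(\bm x)^2\le\varepsilon^2(\sum|x_i|)^2\le n\varepsilon^2\sum x_i^2/r_i$. Applying this to $\bm X\bm v=\sum_l(\bm y_l\tr\bm v)\bm x_l$, we obtain
$$
1\ge\Ex\Var(f_0\mid\bm v)=\Ex\sum_i\frac{(\bm X\bm v)_i^2}{r_i}
\ge\frac{\Ex\sum_l(\bm y_l\tr\bm v)^2}{n\varepsilon^2}\ge\frac{\nu^2}{Rn\varepsilon^2}.
$$
Hence $\nu\varepsilon\le\kappa\sqrt{Rn}/\Delta\lesssim\eta$, as claimed. With (\ref{ff0}) and $|f_0|\le\rho$, this shows that for $k\le2$
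\begin{equation}\label{Powers}
|f|^k\lesssim(1+\rho)^4,\qquad|f^k-f_0^k|\lesssim\eta\,(1+\rho)^4 .
\end{equation}

\subsection*{The integrals}

Let $d\mu=(2\pi)^{-d/2}\det\bm D(\bm Q)^{1/2}d\bm z$. By (\ref{Fourier}), the left-hand side of (\ref{Approx}) is
$$
\Big|\int_\Omega f^ke^\Phi\,d\mu-\int_{\mathbb R^d}f_0^ke^{-\rho/2}\,d\mu\Big| .
$$
The region $\rho\le\varepsilon^{-2/3}$ lies in $\Omega$ by (\ref{Tree}). On it, (\ref{Phi}) gives $|e^\Phi-e^{-\rho/2}|\le\varepsilon\rho^{3/2}e^{-\rho/2}$. By (\ref{Powers}), the two integrands differ there by $\lesssim\eta(1+\rho)^6e^{-\rho/2}$. Under $e^{-\rho/2}d\mu$ the variable $\rho$ is chi-squared with $d$ degrees of freedom, so this region contributes $\lesssim\eta$.

Outside the region, each integrand has modulus, on its own domain,
$$
\lesssim(1+\rho)^4e^{-\omega\rho}\lesssim\exp(-\omega\varepsilon^{-2/3}/4)\,e^{-\omega\rho/2}.
$$
The contribution is thus $\lesssim\omega^{-d/2}\exp\{-\omega(\Delta/\kappa)^{1/3}/4\}$. Since $d$, $\kappa$ and $1/\omega$ are bounded by fixed powers of $R+C$, while $\Delta\ge(R+C)^\gamma$, the last expression is at most $1/\Delta\le\eta$ once $\gamma$ exceeds an absolute constant. This proves (\ref{Approx}), with $\gamma_1$ independent of $\gamma$.

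Finally, $|\Ex f_0|\le\Ex\rho=d$ and $\Ex f_0^2-(\Ex f_0)^2=1$. For large $\gamma$, (\ref{Approx}) therefore gives $Z(\bm Q)>0$ and
$$
\partial_{\bm X}^2\log Z=\frac{\partial_{\bm X}^2Z}{Z}-\Big(\frac{\partial_{\bm X}Z}{Z}\Big)^2
=1+O\big(d^2(R+C)^{\gamma_1}\eta\big),
$$
with an absolute implied constant. Increasing $\gamma$ if necessary makes this at least $1/2$. \hfill$\Box$

\begin{thebibliography}{9}

\bibitem[Barvinok and Hartigan(2010)]{BH10}
Barvinok A, Hartigan JA (2010) Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Advances in Applied Mathematics 45:252--289

\bibitem[Bertschinger et al.(2014)]{BROJA14}
Bertschinger N, Rauh J, Olbrich E, Jost J, Ay N (2014) Quantifying unique information. Entropy 16:2161--2183

\bibitem[Duan et al.(2026)]{DLP26}
Duan D, Lyu H, Powell W (2026) Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616

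\bibitem[Forcina(2025)]{Forcina25}
Forcina A (2025) The marginal likelihood of two-way tables and ecological inference. arXiv:2502.20177

\bibitem[Goodman(1953)]{Goodman53}
Goodman LA (1953) Ecological regressions and behavior of individuals. American Sociological Review 18:663--664

\bibitem[McCullagh(2014)]{McCullagh14}
McCullagh P (2014) An asymptotic approximation for the permanent of a doubly stochastic matrix. Journal of Statistical Computation and Simulation 84:404--414

\bibitem[Plackett(1977)]{Plackett77}
Plackett RL (1977) The marginal totals of a $2\times2$ table. Biometrika 64:37--42

\bibitem[Rauh et al.(2021)]{RSJ21}
Rauh J, Sch\"unemann M, Jost J (2021) Properties of unique information. Kybernetika 57:383--403. arXiv:1912.12505

\bibitem[Sinkhorn(1967)]{Sinkhorn67}
Sinkhorn R (1967) Diagonal equivalence to matrices with prescribed row and column sums. American Mathematical Monthly 74:402--405

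\end{thebibliography}
\end{document}
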